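# Sharp Limits on Recovering the Rotation in Sparse-Group Factor Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Latent factors are interpreted through their loadings, which the data determine only up to an invertible transformation. Wang and Liu (2025) select the sparsest basis of the loading space, without requiring orthogonality, and state that it can be estimated consistently using known groups of variables. We determine how much of this basis their conditions allow one to recover. Let $r$ be the number of factors and $\alpha\in(0,1)$ the squared constant in their separation condition. Suppose that $r\ge3$, $\alpha\neq1/2$, and the nonzero loadings have equal size up to a sufficiently large constant factor. In large samples, the minimax error of a list of $L$ estimates is then of order $L^{-1/D}$, where $D=\binom r2-1$ for $\alpha<1/2$ and $D=\binom{r-1}2$ for $\alpha>1/2$. The lower bound holds for every sample size, even when the sparsest basis is unique and all its zeros are known. Hence no group information gives uniform consistency. We also show that a loading space has at most $\alpha^{-\binom r2}$ admissible sparsest bases, which is sharp as $\alpha$ increases to $1/k$ for each integer $k\ge 2$. Finally, we give a two-sided separation condition with sharp threshold $r/(r+1)$. Above this threshold, and under a minimal signal condition, a polynomial-time algorithm recovers the zero pattern and estimates the loadings as accurately as the loading space.

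## 1 Introduction

Factor models summarize large panels of economic, financial and environmental time series by a few latent processes. The loading space can be estimated from autocovariances (Lam et al., 2011). To attach a meaning to each factor, one must also choose a basis of this space, traditionally one with many zeros (Thurstone, 1947).

Liu and Wang (2025) take the sparsest basis, orthogonal or not, as the target. Wang and Liu (2025), hereafter WL, add known groupings of the variables, which may differ between factors. They assume that the columns have strictly increasing support sizes. They also assume that the zeros of each column carry a fixed share of every combination of the *earlier* columns. Their Theorem 1 states that the basis can then be estimated at an explicit rate, with exact recovery of the zeros. We study whether this one-sided condition determines the rotation.

Several literatures give sufficient conditions for recovering a rotation. The classical rank condition asks that the rows in which a column vanishes have rank $r-1$ (Reiersøl, 1950; Anderson and Rubin, 1956). Guarantees for particular rotation criteria are given by Freyaldenhoven (2021), Liu et al. (2023), Rohe and Zeng (2023) and Cui et al. (2026). The closest deterministic results are those of Cohen and Gillis (2019) on noiseless dictionary learning. They show that the rank condition does not imply uniqueness, and they bound the number of rows in general position that does. Finding one sparse column is an instance of robust subspace recovery. Hardt and Moitra (2013) solve that problem under general position assumptions, and Raghavendra and Yau (2020) return short lists under distributional assumptions. To our knowledge, these works do not determine the ambiguity left by a one-sided condition, or a sharp constant for a quantitative rank condition.

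This paper makes three contributions. (1) We bound the number of sparsest bases that satisfy the conditions of WL, and show that uniqueness has threshold $\alpha=1/2$. (2) For $r\ge3$, $\alpha\ne1/2$ and loadings of comparable size, we find the large-sample minimax rate $L^{-1/D}$ for lists of $L$ estimates. The exponent $D$ counts the rotational degrees of freedom that cannot be estimated. For $\alpha<1/2$ it is only one less than the dimension of the orthogonal group. It follows that Theorem 1 of WL needs a further assumption, whichever estimator is used. (3) We supply such an assumption and show that its critical constant is $r/(r+1)$. For orthonormal loadings, identification already holds above $\sqrt r/(\sqrt r+1)$, and this is sharp when $r$ is a power of four.

Section 2 describes the model and Section 3 gives two algorithms. Section 4 states the results, Section 5 constructs the extremal examples, and Section 6 concludes. The proofs and lemmas are in the appendices.

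## 2 Model

We begin with notation. The Euclidean and spectral norms are written $\|\cdot\|$, and $\mathcal M(H)$ is the column space of $H$. For an index set $Z$, $v_Z$ and $H_Z$ consist of the entries or rows in $Z$. We write $\sigma_k(H)^2$ for the $k$-th largest eigenvalue of $H^\top H$. The standard basis vectors are $\mathbf e_i$, and $\mathbf 1$ is their sum.

The observations follow
$$x_t=Af_t+\varepsilon_t,\qquad t=1,\dots,n,$$
where $A$ is $p\times r$ of rank $r\ge2$ and $\varepsilon_t$ is white noise. The target is the matrix $Q=(q_1,\dots,q_r)$ obtained by scaling the columns of $A$ to unit length. Put
$$V=\mathcal M(Q),\quad V_i=\mathcal M(q_1,\dots,q_i),\quad Z_i=\{j:(q_i)_j=0\},\quad m_i=p-|Z_i|,\quad m=\sum_i m_i,$$
with $V_0=\{0\}$. For matrices with nonzero columns we use the loss
$$d(\hat Q,Q)=\min_{\pi}\max_i\ \sin\angle(\hat q_{\pi(i)},q_i),$$
where $\pi$ ranges over permutations. This loss ignores order, sign and scale, and it satisfies the triangle inequality. The normalization in WL gives each column a norm of at least one. A lower bound on $d$ is therefore also a lower bound on their loss $\|\hat Q-Q\|$.

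Our lower bounds use only the Gaussian models
$$x_t=N^{(1-\delta)/2}Sg_t+\varepsilon_t. \tag{1}$$
Here $\delta\in[0,1]$, $N\asymp m$, and $S$ is an orthonormal basis of $V$. The $\varepsilon_t$ are independent $\mathcal N(0,I_p)$ vectors, independent of $\{g_t\}$. The coordinates of $g_t$ are independent stationary Gaussian AR(1) processes with variance one and coefficients $1/2,1/3,\dots,1/(r+1)$. Thus $A=N^{(1-\delta)/2}Q$ and $f_t=(Q^\top Q)^{-1}Q^\top Sg_t$. As in WL, the factors may be correlated.

## 3 Estimation

### 3.1 The pilot estimator

Both algorithms start from a $p\times r$ matrix $\hat S$ with orthonormal columns. We say that $\hat S$ has *accuracy* $\epsilon$ if $\|\hat S-S\|\le\epsilon$ for some orthonormal basis $S$ of $V$. Any pilot may be used.

The pilot of Lam et al. (2011) consists of the leading left singular vectors of a fixed number of sample autocovariance matrices, at positive lags, placed side by side. In model (1) with bounded loadings, each entry of these matrices has variance $O(1/n)$. The population version has rank $r$, and its $r$-th singular value has order $m^{1-\delta}$. Wedin's theorem gives $\epsilon=O_p(m^{\delta-1}pn^{-1/2})$. For $m\asymp p$ this is $O_p(p^\delta n^{-1/2})$, the rate that WL state for $Q$ in that case.

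### 3.2 Rotation by volume sampling

A *volume sample of size $k$* is a random set $T$ of $k$ rows, drawn with probability
$$\det(\hat S_T\hat S_T^\top)\Big/\binom rk .$$
This distribution is due to Deshpande et al. (2006), and it can be sampled in polynomial time (Deshpande and Rademacher, 2010). As in RANSAC (Fischler and Bolles, 1981), we guess that the sampled rows are zeros of one column.

**Algorithm 1.** The inputs are integers $k_1,\dots,k_r\in[1,r-1]$ and a list size $L$.

1. Independently for $i=1,\dots,r$, draw a volume sample $T$ of size $k_i$. Draw $w$ uniformly from the unit sphere of $\ker\hat S_T$, and set $\hat q_i=\hat Sw$.
2. Repeat step 1 independently to obtain $\hat Q_1,\dots,\hat Q_L$.

For the second algorithm, let $Z(w)=\{j:|(\hat Sw)_j|\le\lambda\}$. Let $w_Z$ be a unit vector minimizing $\|\hat S_Zw\|$.

**Algorithm 2.** The inputs are $\lambda>0$, $\omega\in(r/(r+1),1]$ and a number of draws $L$. Put
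$$\Delta=\sqrt{\omega(r+1)/r}-1,\qquad \epsilon_0=\min\{\lambda/(50\sqrt r),\ \Delta/16\}.$$

1. Draw $L$ independent volume samples $T$ of size $r-1$. For each, form $Z=Z(w)$, where $w$ is a unit vector in $\ker\hat S_T$.
2. Keep $Z$ if $\sigma_r(\hat S_Z)\le\epsilon_0$ and $\sigma_{r-1}(\hat S_Z)\ge\sqrt\omega-\epsilon_0$. Replace each kept set $Z$ by $Z(w_Z)$.
3. For each distinct resulting set $Z$, return $\hat Sw_Z$ with its entries in $Z$ set to zero.

## 4 Theoretical properties

Let $\mathcal Q(\alpha,\kappa)$ be the class of matrices $Q$ satisfying the following conditions, where $\alpha\in(0,1)$.

**(A1)** No basis of $V$ has fewer than $m$ nonzero entries, and $m_1<\dots<m_r$.

**(A2)** $\|v_{Z_i}\|^2\ge\alpha\|v\|^2$ for all $v\in V_{i-1}$ and $i=2,\dots,r$.

**(A3)** $\|v\|_\infty^2\le\kappa\|v\|^2/m$ for all $v\in V$, and every nonzero entry of $Q$ has square at least $1/(\kappa m)$.

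Condition (A1) is the definition of the target in WL. Condition (A2) is their (C7) with its constant made explicit. Indeed, (C7) bounds from below the smallest nonzero singular value of the map $v\mapsto v_{Z_i}$ on $V_{i-1}$. Under (A1) this map is injective, since a nonzero vector in its kernel could be used to cancel an entry of $q_i$ and keep its zeros.

The first part of (A3) is their coherence condition (C8). The second part is the strongest possible minimal signal condition, up to a constant. It strengthens our lower bounds, and it is also used in the upper bound of Theorem 2.

Model (1) with $Q\in\mathcal Q(\alpha,\kappa)$ satisfies the remaining conditions (C1)–(C6) of WL. To see this, note that (A2) gives $|q_i^\top v|\le\sqrt{1-\alpha}\,\|v\|$ for $v\in V_{i-1}$. Hence $\det Q^\top Q\ge\alpha^{r-1}$, and $Q$ is well conditioned. Condition (A3) bounds the entries of $A$ and gives $m_i\ge m/\kappa$. The processes are Gaussian and geometrically mixing, and the distinct AR coefficients give the distinct eigenvalues required by (C5).

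Our first result concerns identification when $V$ is known exactly.

**Theorem 1.** *Let $r\ge2$.*

*(a) Up to column signs, at most $\alpha^{-\binom r2}$ bases of a given space satisfy (A1) and (A2). If $\alpha>1/2$, at most one does.*

*(b) Let $k\ge2$ be an integer and $\alpha<1/k$. There is a $\kappa$ such that, for arbitrarily large $m$, some space has $k^{\binom r2}$ bases in $\mathcal Q(\alpha,\kappa)$ with pairwise different zero patterns.*

The largest possible number of bases is thus exactly $k^{\binom r2}$ when $\alpha$ is slightly below $1/k$. In particular, distinct support sizes do not imply uniqueness, contrary to a statement in Section 2 of Liu and Wang (2025).

Uniqueness, in turn, is not enough for estimation. Define
$$k_i=\begin{cases}\max(i-1,1),&\alpha<1/2,\\ \min(i,r-1),&\alpha>1/2,\end{cases}
\qquad
D=\sum_{i=1}^r(r-1-k_i)=\begin{cases}\binom r2-1,&\alpha<1/2,\\[2pt] \binom{r-1}2,&\alpha>1/2.\end{cases} \tag{2}$$
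The following is our main result. Estimators may be randomized throughout.

**Theorem 2.** *Let $r\ge3$, $\alpha\in(0,1)\setminus\{1/2\}$ and $\delta\in[0,1]$.*

*(a) There are $\kappa,c,C>0$, depending only on $r$ and $\alpha$, with the following property. For all $N\ge r$ and $p\ge CN$, there is a zero pattern with $N\le m\le CN$ such that, for all $n,L\ge1$ and all estimators $\hat Q_1,\dots,\hat Q_L$,*
$$P\Big(\min_{\ell\le L}d(\hat Q_\ell,Q)\ge cL^{-1/D}\Big)\ge\frac12$$
*in some model (1). In this model $Q\in\mathcal Q(\alpha,\kappa)$ has the given pattern, and it is the only sparsest basis of its span, up to order and scale.*

*(b) For every $\kappa$ there is a constant $C'=C'(r,\alpha,\kappa)$ with the following property. Let $Q\in\mathcal Q(\alpha,\kappa)$, let $\hat S$ have accuracy $\epsilon$, and let $t>0$. Conditionally on $\hat S$, with probability at least $1-e^{-t}$, Algorithm 1 with the $k_i$ in (2) satisfies*
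$$\min_{\ell\le L}d(\hat Q_\ell,Q)\le C'\big\{\epsilon+(t/L)^{1/D}\big\}.$$

The two bounds match once $\epsilon\lesssim L^{-1/D}$. With seven factors, as in the macroeconomic application of WL, $D$ is $20$ or $15$. The pattern in part (a) is fixed before the estimators are chosen, so they may use it. This gives the following consequence.

**Corollary 1.** *Let $r\ge3$ and $\alpha\in(0,1)$, and prescribe any groupings for each dimension $p$. Let $\hat Q$ be any estimator based on the data, the groupings and the true zero pattern. There is a sequence of models, with $n,p\to\infty$, that satisfies (A2), (C1)–(C8) and the other hypotheses of Theorem 1 of WL, and along which $d(\hat Q,Q)$ does not tend to zero in probability.*

**Remark 1.** The corollary applies to the oracle estimator in Lemma 2 of WL, on which their proof rests. The models in the sequence depend on $n$, as the joint limit $n,p\to\infty$ permits. The obstruction concerns the individual factors. It does not prevent estimation of the loading space or the common component.

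To restore consistency, we ask the zeros of each column to control every other direction in $V$.

**(A4)** $\|v_{Z_i}\|^2\ge\omega\|v\|^2$ for all $v\in V$ orthogonal to $q_i$ and $i=1,\dots,r$.

Equivalently, $\sigma_{r-1}(S_{Z_i})^2\ge\omega$. This is a quantitative form of the classical rank condition.

**Theorem 3.** *Let $r\ge2$.*

*(a) Suppose that (A4) holds with $\omega>r/(r+1)$, and that every nonzero entry of $Q$ has absolute value at least $2\lambda$. Let $\hat S$ have accuracy $\epsilon\le\epsilon_0$. Conditionally on $\hat S$, with probability at least $1-re^{-L/(6r)}$, Algorithm 2 returns exactly $r$ vectors and, up to order and signs, $\hat q_i$ has zero set $Z_i$ and $\|\hat q_i-q_i\|\le3\epsilon$ for all $i$.*

*(b) Let $\omega<r/(r+1)$ and $\alpha<1/2$. There are $\kappa$ and $C$, depending only on $r$, with the following property. For all $N\ge r$, $p\ge CN$ and $n\ge1$, every estimator satisfies $P(d(\hat Q,Q)\ge0.4)\ge1/2$ in some model (1) for which $Q\in\mathcal Q(\alpha,\kappa)$ satisfies (A4).*

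Part (a) needs neither (A1) nor any grouping. Since $O(r\log r)$ draws suffice, the running time is polynomial in both $p$ and $r$. Consider model (1) with bounded loadings, fixed $r$ and $\omega$, and $m\asymp p$. If $p^\delta n^{-1/2}=o(\lambda)$ and $L\to\infty$, part (a) gives both the rate and the support recovery sought by WL.

Allowing non-orthogonal columns raises the threshold.

**Proposition 1.** *If $\omega>\sqrt r/(\sqrt r+1)$, a space has at most one orthonormal basis satisfying (A4), up to order and signs. If $r$ is a power of four, this fails at $\omega=\sqrt r/(\sqrt r+1)$.*

**Remark 2.** The quantity $1-\omega$ bounds the share of a direction orthogonal to $q_i$ that lies on the support of $q_i$. Its critical value is $1/(r+1)$ for general loadings and at least $1/(\sqrt r+1)$ for orthonormal ones.

## 5 Examples

The lower bounds are built from small *templates*. A template is an $r$-dimensional subspace of $\mathbb R^K$, together with positive integer multiplicities $\nu_1,\dots,\nu_K$ with sum $\nu$. The *weight* of a vector is the sum of the multiplicities of its nonzero coordinates.

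For $p\ge N\nu$, define $E:\mathbb R^K\to\mathbb R^p$ by replacing coordinate $y_j$ with $N\nu_j$ copies of $y_j/\sqrt{N\nu_j}$ and appending zeros. Each block of copies may be viewed as a group. The map $E$ is an isometry, so it preserves (A2), (A4) and $d$. A vector of weight $s$ is mapped to one with $Ns$ nonzero entries.

### 5.1 Example 1: many sparsest bases

For a small case, take $q_1\propto(1,1,0,0)^\top$, and take $q_2$ proportional to either $(2,0,1,1)^\top$ or $(0,-2,1,1)^\top$. Both choices span the same plane and satisfy (A1) and (A2) with $\alpha=1/2$.

In general, let $U$ be the $rk\times r$ matrix with rows
$$u_{\ell,a}=\mathbf e_\ell+\sum_{j>\ell}\xi_{\ell,a,j}\mathbf e_j,\qquad 1\le\ell\le r,\quad 1\le a\le k.$$
All multiplicities are one. Call $\ell$ the level of the row. Consider $y\in\mathbb R^r$ whose last nonzero coordinate is $y_i=1$. Then $Uy$ vanishes on levels above $i$ and equals one on level $i$.

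For almost every $\xi$, no such $Uy$ has $i$ zeros on levels below $i$. Indeed, $i$ such equations express $i$ of the parameters $\xi_{\ell,a,i}$ as polynomials in the other parameters and $y_1,\dots,y_{i-1}$. This confines $\xi$ to a null set. For the remaining $\xi$, the weight of $Uy$ is at least $i(k-1)+1$.

Now choose one row on each level below $i$. Requiring $Uy$ to vanish on these rows gives a triangular system with a unique solution, which attains the weight bound. Making this choice for each $i$ gives $\prod_i k^{i-1}=k^{\binom r2}$ bases with different patterns.

Any basis of $\mathbb R^r$ can be ordered so that its $i$-th vector lies outside the span of $\mathbf e_1,\dots,\mathbf e_{i-1}$. Hence all the constructed bases satisfy (A1).

At $\xi=0$ we have $\|Uy\|^2=k\|y\|^2$. For $y$ in the span of $\mathbf e_1,\dots,\mathbf e_{i-1}$, the rows chosen for column $i$ contribute $\|y\|^2$. For any $\alpha<1/k$, condition (A2) therefore holds when $\xi$ is small.

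### 5.2 Example 2: a continuum of bases with one zero pattern

Let $r\ge3$. Put $\chi=1$ if $\alpha<1/2$ and $\chi=0$ if $\alpha>1/2$. Fix $\alpha'$ with $\alpha<\alpha'<1/(1+\chi)$. Let $U$ have the $2r$ rows
$$\mathbf e_1,\dots,\mathbf e_r,\qquad h_i=\chi\,\mathbf e_{i-1}+\eta(\mathbf 1-\mathbf e_i),\quad i=1,\dots,r,$$
where $\mathbf e_0=\mathbf e_r$ and $\eta>0$. Give each $\mathbf e_j$ multiplicity one, and give $h_i$ multiplicity $r(r+1-i)$.

Let $R_i$ consist of $h_i$ and the rows $\mathbf e_j$ with $1\le j\le i-1-\chi$. These rows are orthogonal to $\mathbf e_i$, and their rank is at most $k_i$. Consider the affine space
$$\mathcal W=\{W=(w_1,\dots,w_r):\ \mathbf e_i^\top w_i=1\text{ and } w_i\perp R_i\text{ for all }i\}.$$
It contains $I$ and has dimension at least $D$. Let $B(W)$ be $UW$ with its columns normalized. Column $i$ of $B(W)$ vanishes on $R_i$. We check four properties.

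*Condition (A2).* At $\eta=0$ we have $\|Uy\|^2=(1+\chi)\|y\|^2$. For $y$ in the span of $\mathbf e_1,\dots,\mathbf e_{i-1}$, the rows in $R_i$ contribute $\|y\|^2$. By continuity, we can fix $\eta>0$ and a neighborhood of $I$ in $\mathcal W$ on which $B(W)$ is a basis satisfying (A2) with $\alpha'$.

*Increasing weights.* For $j\ne i$ we have $h_j^\top\mathbf e_i\ge\eta$. After shrinking the neighborhood, $h_i$ is the only one of $h_1,\dots,h_r$ on which column $i$ vanishes. The zeros of that column then have total multiplicity $r(r+1-i)$ plus an integer in $[0,r-1]$. Hence the weights increase strictly in $i$.

*Constant pattern.* Each entry of $UW$ is affine in $W$. It is therefore either identically zero on $\mathcal W$ or nonzero on a dense open subset. So every neighborhood of $I$ contains a closed $D$-dimensional cube $\mathcal C$ on which the pattern is constant. By compactness, the nonzero entries of $B(W)$ are bounded away from zero on $\mathcal C$.

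*Distances.* If the neighborhood is small enough, the identity permutation attains $d(B(W),B(W'))$. The vectors $w_i$ and $w_i'$ both have $i$-th coordinate one. For any real $t$ it follows that $|1-t|\le\|w_i-tw_i'\|$, and so
$$\|w_i-w_i'\|\le(1+\|w_i'\|)\,\|w_i-tw_i'\|.$$
Also $\sin\angle(Uw_i,Uw_i')=\min_t\|U(w_i-tw_i')\|/\|Uw_i\|$. Thus, for some $c_1=c_1(r,\alpha)>0$,
$$d(B(W),B(W'))\ge c_1\|W-W'\|_F,\qquad W,W'\in\mathcal C. \tag{3}$$

These bases need not be sparsest. Lemma 1 shows that an arbitrarily small perturbation makes each of them the unique sparsest basis of a nearby space.

### 5.3 Example 3: the complete graph

Index the coordinates by pairs $0\le a<b\le r$, with multiplicity $a+b$. The template consists of the vectors $Uy=(y_a-y_b)_{a<b}$ for $y\in\mathbb R^{r+1}$. Define the *stars* $z_a=U\mathbf e_a/\sqrt r$ for $a=0,\dots,r$. They are unit vectors with pairwise inner products $-1/r$, and any $r$ of them form a basis. The weight of $z_a$ is $(r-1)a+\binom{r+1}2$, which increases strictly in $a$. We obtain $r+1$ ordered bases at mutual distance $\sqrt{1-r^{-2}}\ge\sqrt3/2$.

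To check (A4), take $\sum_by_b=0$, so that $\|Uy\|^2=(r+1)\|y\|^2$. The vector $Uy$ is orthogonal to $z_a$ exactly when $y_a=0$. In that case the pairs avoiding $a$ contribute $r\|y\|^2$. Hence each basis satisfies (A4) with $\omega=r/(r+1)$.

To check (A2), let $z_b$ be the omitted star. A combination of the stars preceding $z_a$ in the basis has the form $Uy$ with $y_a=y_b=0$. The pairs containing $a$ contribute $\|y\|^2$, and so do the pairs containing $b$. The pair $\{a,b\}$ contributes nothing. At most half of $\|Uy\|^2$ therefore lies on the support of $z_a$, and (A2) holds with $\alpha=1/2$.

### 5.4 Example 4: two orthonormal bases

Let $r=4^k$. We use the subgroup indicators that are extremal in the uncertainty principle of Donoho and Stark (1989). Index the columns by $x\in\mathbb F_2^{2k}$. Index the rows by triples $(H,a,b)$, where $H$ is a $k$-dimensional subspace and $a,b\in\mathbb F_2^{2k}$. Let $U$ have entries
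$$(-1)^{b\cdot x}\,1\{x\in a+H\},$$
multiplied by the constant that gives unit columns.

Summing over $b$ shows that distinct columns are orthogonal, and that they remain so when restricted to the zero set of any column $x_0$. For $x\neq x_0$, the share of column $x$ on that zero set is the fraction of subspaces $H$ not containing $x-x_0$. This fraction is
$$1-\frac{\sqrt r-1}{r-1}=\frac{\sqrt r}{\sqrt r+1}.$$
Thus $U$ is orthonormal and satisfies (A4) with this constant.

Let $F=r^{-1/2}((-1)^{x\cdot y})_{x,y}$. Multiplication by $F$ sends row $(H,a,b)$ to $(-1)^{a\cdot b}$ times row $(H^\perp,b,a)$. So $UF$ is a signed row permutation of $U$. It is a second orthonormal basis of $\mathcal M(U)$ satisfying (A4) with the same constant, and none of its columns is parallel to a column of $U$.

## 6 Conclusion

For $r\ge3$, sparsity and one-sided separation leave, in the worst case, $\binom r2-1$ rotational degrees of freedom that cannot be estimated when $\alpha<1/2$, and $\binom{r-1}2$ when $\alpha>1/2$. Prior knowledge of the groups, or even of every zero, does not remove them. Two-sided separation above $r/(r+1)$ does, under a minimal signal condition, and this constant cannot be lowered.

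Three questions are not settled here. We have not determined the exponent in Theorem 2 at $\alpha=1/2$, or the orthonormal threshold when $r$ is not a power of four. We have also not optimized the pilot for $m=o(p)$. Our upper bounds inherit the accuracy of whichever pilot is used.

## Appendix A. Proofs of the main results

### Proof of Theorem 1

Part (b) follows by applying $E$ to Example 1. Condition (A3) holds with a constant independent of $N$, by the computation in the proof of Lemma 1.

For part (a), we first show that $V$ determines the spaces $V_i$. A vector $v\in V\setminus V_{i-1}$ can replace some $q_j$ with $j\ge i$ in the basis. By (A1), it has at least $m_i$ nonzero entries. Let $Q'$ be another basis satisfying (A1). One of $q_1',\dots,q_i'$ lies outside $V_{i-1}$, so $m_i'\ge m_i$. By symmetry, $m_i'=m_i$. For $i<r$ we have $m_i'<m_{i+1}$, so $q_1',\dots,q_i'$ all lie in $V_i$. Hence $V_i'=V_i$.

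Fix $i\ge2$ and an orthonormal basis $H$ of $V_{i-1}$. Let $q$ and $q'$ be nonparallel candidates for column $i$, with zero sets $Z$ and $Z'$. For a suitable $t$, the vector $v=q-tq'$ is a nonzero element of $V_{i-1}$, and it vanishes on $Z\cap Z'$. By (A2),
$$2\alpha\|v\|^2\le\|v_Z\|^2+\|v_{Z'}\|^2\le\|v\|^2.$$
This is impossible for $\alpha>1/2$.

For general $\alpha$, give each set $T$ of $i-1$ rows the mass $\det(H_T)^2$. By the Cauchy–Binet formula, the total mass is one, and the subsets of $Z$ have mass $\det(H_Z^\top H_Z)\ge\alpha^{i-1}$. The subsets of $Z\cap Z'$ have mass zero, because $v$ vanishes there. There are therefore at most $\alpha^{-(i-1)}$ candidates for column $i$, up to sign. Multiplying over $i$ proves the bound. ∎

### Proof of Theorem 2

**Part 1: the lower bound.** Use Example 2, and take a regular grid of at least $4L$ points in $\mathcal C$, with spacing of order $L^{-1/D}$. By (3), the corresponding bases are at mutual distance at least $3cL^{-1/D}$, for some $c=c(r,\alpha)>0$.

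Apply Lemma 1 to these bases with a small $\zeta\le1/4$. The constant $\beta$ in that lemma is uniform over $\mathcal C$, so $\kappa$ does not depend on $L$. We obtain matrices $Q_B\in\mathcal Q(\alpha,\kappa)$ at mutual distance at least $2cL^{-1/D}$. They share a zero pattern that depends on neither $n$ nor $L$.

Let $\mathcal E_B$ be the event that some $\hat Q_\ell$ is at distance less than $cL^{-1/D}$ from $Q_B$. By the triangle inequality, at most $L$ of these events occur at once. Thus $P_0(\mathcal E_B)\le1/4$ for some $B$, and $P_B(\mathcal E_B)\le1/4+\zeta\le1/2$.

**Part 2: the upper bound.** In this part, positive constants depend only on $r,\alpha,\kappa$. Let $c_0$ be the constant in Lemma 2. Since $d\le1$, we may assume $\epsilon\le c_0/2$. Write $q_i=Sw_i$, where $\|\hat S-S\|\le\epsilon$. Then
$$\|\hat S_{Z_i}w_i\|\le\epsilon,\qquad \sigma_{k_i}(\hat S_{Z_i})\ge c_0/2.$$

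By Lemma 3, with probability at least $c_2$, the kernel drawn for column $i$ contains a unit vector within $C_2\epsilon$ of $w_i$. This kernel has dimension $r-k_i$. For $0<\rho\le1$, a uniform point of its unit sphere lies within $\rho$ of that vector with probability at least $c_3\rho^{r-1-k_i}$. When both events occur, $\|\hat q_i-q_i\|\le(C_2+1)\epsilon+\rho$.

The columns are drawn independently. One run therefore has loss at most $(C_2+1)\epsilon+\rho$ with probability at least $c_4\rho^D$. All $L$ runs fail with probability at most $\exp(-c_4L\rho^D)$. Take $\rho=\{t/(c_4L)\}^{1/D}$. If this exceeds one, the claimed bound is trivial. ∎

### Proof of Corollary 1

Increasing $\alpha$ if necessary, assume $\alpha>1/2$. Let $N\to\infty$ and $p\ge CN$. The pattern in Theorem 2(a) fixes $m$. By (A3), the individual and group minimal signals of WL are at least $(\kappa mp)^{-1/2}$ for any groupings.

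For fixed $p$ and $m$, their rate $\tau_{n,p,m}$ tends to zero as $n\to\infty$. Choose $n=n(N)$ so large that $\tau_{n,p,m}\sqrt{mp}\to0$. Their tuning parameters can then be fixed in advance so that all their signal conditions hold. Now apply Theorem 2(a) with $L=1$ for each $N$. The relation $\asymp$ in WL requires certain bounded ratios to converge, which holds along a subsequence. ∎

### Proof of Theorem 3

**Part 1: recovery above the threshold.** Write $q_i=Sw_i$. The signal condition implies that
$$\min_{\pm}\|\hat Sw\pm q_i\|<\lambda\quad\Longrightarrow\quad Z(w)=Z_i. \tag{4}$$
Since $\sqrt\omega=(1+\Delta)\sqrt{r/(r+1)}$ and $\epsilon\le\epsilon_0\le\Delta/16$, we also have
$$\|\hat S_{Z_i}w_i\|\le\epsilon,\qquad \sigma_{r-1}(\hat S_{Z_i})\ge\sqrt\omega-\epsilon_0\ge\sqrt{r/(r+1)}. \tag{5}$$

*Every $Z_i$ is found.* Because $\{r/(r+1)\}^{r-1}\ge1/e$, Lemma 3 applies with $k=r-1$ and $\pi_0=1/(er)$. Each draw has probability at least $1/(6r)$ of giving a kernel vector within $2\sqrt{er}\,\epsilon$ of $\pm w_i$. In that case $\min_\pm\|\hat Sw\pm q_i\|\le5\sqrt r\,\epsilon<\lambda$. By (4) and a union bound, step 1 produces every $Z_i$ with probability at least $1-re^{-L/(6r)}$. By (5), these sets pass the test in step 2.

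The vector $w_Z$ is a last right singular vector of $\hat S_Z$. Hence, for every $Z$,
$$\|\hat S_Zw_i\|\ge\sigma_{r-1}(\hat S_Z)\sin\angle(w_Z,w_i). \tag{6}$$
For $Z=Z_i$, (5) and (6) bound the sine by $\sqrt{3/2}\,\epsilon$. With the appropriate sign,
$$\|\hat Sw_{Z_i}-q_i\|\le(\sqrt3+1)\epsilon\le3\epsilon. \tag{7}$$
So the replacement in step 2 leaves $Z_i$ unchanged.

*No other set survives.* For $j\ne i$, apply Lemma 4 with $v=\pm q_j$, $Z=Z_j$ and $\xi=0$. It gives $|q_i^\top q_j|\le(1-\omega)/\omega<1/r$. By Gershgorin's theorem, $\sigma_r(Q)^2\ge1/r$. Hence every unit $v\in V$ has $|v^\top q_i|\ge1/r$ for some $i$.

Let $Z$ pass the test, and put $v=Sw_Z$. Choose $i$ and the sign of $w_Z$ so that $\cos\theta=v^\top q_i\ge1/r$. The test and (6) give
$$\|v_Z\|\le2\epsilon_0,\qquad \|(q_i)_Z\|\ge\sqrt\omega\sin\theta-2\epsilon_0.$$
By Lemma 4,
$$\sqrt{1-\cos\theta}\,\big\{\sqrt{\omega(1+\cos\theta)}-1\big\}\le4\epsilon_0.$$
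The factor in braces is at least $\Delta\ge16\epsilon_0$, so $\cos\theta\ge15/16$. Since $\omega\ge2/3$, that factor is then at least $\sqrt{31/24}-1>1/8$. It follows that $\|v-q_i\|\le32\sqrt2\,\epsilon_0$, and
$$\|\hat Sw_Z-q_i\|\le47\epsilon_0<\lambda.$$
By (4), step 2 replaces $Z$ by $Z_i$.

The sets $Z_i$ are distinct by (A4), so step 3 returns $r$ vectors. Setting the entries in $Z_i$ to zero does not increase the error in (7). The other entries are nonzero, since $3\epsilon<2\lambda$.

**Part 2: impossibility below the threshold.** Apply Lemma 1 to the $r+1$ bases of Example 3, with $\alpha'=1/2$, $\beta=r^{-1/2}$ and a small $\zeta\le1/6$. The zero patterns are preserved. By continuity, the resulting matrices satisfy (A4) with the given $\omega$ and are at mutual distance at least $0.8$. The events $\{d(\hat Q,Q_B)<0.4\}$ are disjoint, so one of them has $P_0$-probability at most $1/3$. Its $P_B$-probability is at most $1/2$. ∎

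### Proof of Proposition 1

Let $Q$ and $Q'$ be two such bases. Let $v$ be a column of $Q'$, with zero set $Z$. After a change of sign, $\cos\theta=v^\top q_i\ge r^{-1/2}$ for some $i$. Condition (A4) for $Q'$ shows that Lemma 4 applies with $\xi=0$. Since $\omega(1+r^{-1/2})>1$, it forces $v=q_i$. Example 4 proves the second statement. ∎

## Appendix B. Lemmas

**Lemma 1.** *Consider finitely many bases $B$ of one template, each with unit columns. Suppose that each has strictly increasing weights, satisfies (A2) with some $\alpha'>\alpha$, and has nonzero entries of absolute value at least $\beta$. Put $\kappa=2\nu\max(r,\beta^{-2})$. Let $N\ge r$, $p\ge N\nu$, $n\ge1$ and $\zeta>0$.*

*Then there is a law $P_0$ for $(x_1,\dots,x_n)$ and, for each $B$, a model (1) with law $P_B$ and loading matrix $Q_B\in\mathcal Q(\alpha,\kappa)$, such that:*

*(i) $Q_B$ has the zero pattern of $EB$, $N\le m\le r\nu N$, and $\|Q_B-EB\|\le\zeta$;*

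*(ii) $Q_B$ is the only sparsest basis of its span, up to order and scale;*

*(iii) the total variation distance between $P_B$ and $P_0$ is at most $\zeta$.*

*Proof.* Treat the $m$ nonzero entries of $EB$ as free parameters of a matrix $Q$. We claim that almost every such $Q$ has the following property. If a nonzero $y\in\mathbb R^r$ has support $I$, then $Qy$ has at most $|I|-1$ zeros in the union of the supports of the $q_j$, $j\in I$.

To prove this, fix $I$ and $|I|$ rows of that union, and scale $y$ so that its first nonzero entry is one. If $Qy$ vanishes on these rows, each equation can be solved for a free entry in its own row. Such matrices lie in the smooth image of an open set of dimension $(m-|I|)+(|I|-1)=m-1$. This image is a null set in $\mathbb R^m$. There are finitely many choices of $I$ and rows, which proves the claim.

The property is preserved by scaling columns. We may therefore take $Q_B$ with this property, with unit columns, and as close to $EB$ as we wish.

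Suppose that $|I|\ge2$, and let $i=\max I$. By (A2) for $B$, each earlier column of $Q_B$ is nonzero on a whole block inside $Z_i$. So $Q_By$ has at least $m_i+N-(r-1)>m_i$ nonzero entries. Since the $m_i$ increase strictly, every vector in $V\setminus V_{i-1}$ has at least $m_i$ nonzero entries, with equality only for multiples of $q_i$. Any basis can be ordered so that its $i$-th vector lies outside $V_{i-1}$. This proves (A1) and (ii).

The pattern gives $N\le m\le r\nu N$. Every $v\in\mathcal M(EB)$ satisfies
$$\|v\|_\infty^2\le\|v\|^2/N\le r\nu\|v\|^2/m.$$
Every nonzero entry of $EB$ has square at least $\beta^2/(\nu N)\ge\beta^2/(\nu m)$. Thus $EB$ satisfies (A3) with $\kappa/2$ and (A2) with $\alpha'$. By continuity, $Q_B\in\mathcal Q(\alpha,\kappa)$ when $Q_B$ is close enough to $EB$.

Finally, let $S_0$ be an orthonormal basis of $\mathcal M(EB)$, a space that does not depend on $B$. Let $P_0$ be the law (1) with $S=S_0$. As $Q_B\to EB$, we can choose orthonormal bases $S_B\to S_0$ of $\mathcal M(Q_B)$. Let $P_B$ be the law (1) with $S=S_B$. Conditioning on $\{g_t\}$ gives
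$$\mathrm{KL}(P_B,P_0)\le\tfrac12\,nN^{1-\delta}\|S_B-S_0\|_F^2.$$
Pinsker's inequality gives (iii) when $Q_B$ is close enough to $EB$. ∎

**Lemma 2.** *Let $Q\in\mathcal Q(\alpha,\kappa)$ with $\alpha\ne1/2$, and let $S$ be an orthonormal basis of $V$. Then $\sigma_{k_i}(S_{Z_i})\ge c_0$ for all $i$, where $c_0>0$ depends only on $\alpha$ and $\kappa$.*

*Proof.* It suffices to find a $k_i$-dimensional subspace of $V$ on which $\|v_{Z_i}\|\ge c_0\|v\|$. If $k_i=i-1$, take $V_{i-1}$ and use (A2). In all other cases, $k_i=i<r$.

By (A2), $\|(q_i)_{Z_{i+1}}\|^2\ge\alpha$. The first part of (A3) then gives $|Z_{i+1}\setminus Z_i|\ge\alpha m/\kappa$. Since $|Z_i|>|Z_{i+1}|$, we also have $|Z_i\setminus Z_{i+1}|\ge\alpha m/\kappa$. The second part of (A3) gives
$$\|(q_{i+1})_{Z_i}\|\ge\sqrt\alpha/\kappa. \tag{8}$$
This settles $i=1$.

In the remaining cases $\alpha>1/2$. Let $v=y+tq_{i+1}$ with $y\in V_{i-1}$. On $Z_i\cap Z_{i+1}$ we have $v=y$, so
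$$\|v_{Z_i}\|^2\ge\|y_{Z_i}\|^2+\|y_{Z_{i+1}}\|^2-\|y\|^2\ge(2\alpha-1)\|y\|^2.$$
By (8), $|t|\sqrt\alpha/\kappa\le\|v_{Z_i}\|+\|y\|$. Both $\|y\|$ and $|t|$, and hence $\|v\|$, are thus bounded by a constant times $\|v_{Z_i}\|$. These vectors $v$ form a space of dimension $i$. ∎

**Lemma 3.** *Let $T$ be a volume sample of size $k$, where $1\le k\le r-1$. Let $w$ be a unit vector and $Z$ a set of rows such that*
$$\|\hat S_Zw\|\le\epsilon,\qquad \sigma_k(\hat S_Z)^{2k}\Big/\binom rk\ge\pi_0>0.$$
*With probability at least $\pi_0/2$, $\ker\hat S_T$ contains a unit vector within $2\epsilon/\sqrt{\pi_0}$ of $w$.*

*Proof.* Rotate coordinates so that $w=\mathbf e_1$. Put $G=\hat S_Z^\top\hat S_Z\preceq I$, and let $s_k(G)$ be the sum of its principal $k\times k$ minors. This is the $k$-th elementary symmetric function of the eigenvalues of $G$. By the Cauchy–Binet formula,
$$P(T\subset Z)=s_k(G)\Big/\binom rk\ge\pi_0.$$

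Let $\Pi_T$ be the projection onto the row space of $\hat S_T$. The matrix determinant lemma gives
$$\det\{\hat S_T(I-ww^\top)\hat S_T^\top\}=\det(\hat S_T\hat S_T^\top)\,(1-\|\Pi_Tw\|^2).$$
Both sides vanish if $\hat S_T$ has rank below $k$. Let $G^-$ be $G$ without its first row and column. Summing over $T\subset Z$ gives
$$\binom rk\,\mathrm E\big[\|\Pi_Tw\|^2\,1\{T\subset Z\}\big]=s_k(G)-s_k(G^-).$$
The right side is the sum of the $\binom{r-1}{k-1}$ principal minors that contain the first index. By Hadamard's inequality, each is at most $G_{11}\le\epsilon^2$. The expectation is therefore at most $\epsilon^2$.

By Markov's inequality, with probability at least $\pi_0/2$ we have both $T\subset Z$ and $\|\Pi_Tw\|^2\le2\epsilon^2/\pi_0$. The unit vector of $\ker\hat S_T$ nearest to $w$ is within $\sqrt2\,\|\Pi_Tw\|$ of it. ∎

**Lemma 4.** *Let $Q$ satisfy (A4), and let $v\in V$ be a unit vector with $v^\top q_i=\cos\theta$, where $\theta\in[0,\pi/2]$. Suppose that $\|v_Z\|\le\xi$ and $\|(q_i)_Z\|\ge\sqrt\omega\sin\theta-\xi$ for some set $Z$. Then*
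$$\sqrt{1-\cos\theta}\,\big\{\sqrt{\omega(1+\cos\theta)}-1\big\}\le2\xi.$$

*Proof.* Put $y=v-q_i$. On $Z_i$, $y$ agrees with $v-\cos\theta\,q_i$, which is orthogonal to $q_i$ and has norm $\sin\theta$. By (A4), $\|y_{Z_i}\|\ge\sqrt\omega\sin\theta$. Since $q_i$ vanishes on $Z_i$,
$$\|y_{Z\setminus Z_i}\|\ge\|(q_i)_Z\|-\|v_Z\|\ge\sqrt\omega\sin\theta-2\xi.$$
The two index sets are disjoint, and $\|y\|^2=2(1-\cos\theta)$. Hence $\sqrt{1-\cos\theta}\ge\sqrt\omega\sin\theta-2\xi$, which is the claim. ∎
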